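\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{\bfseries Interpolation at four points is enough for approximation by addition and composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ismailov proved that any continuous non-affine function and the function
$1-t/2$ generate, under addition and composition, a class that is dense
in the continuous functions on every compact set. We give a short,
self-contained proof in one and in several variables. It rests on
interpolation at four points and uses no derivative, no integral, no
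distinction of cases, and no earlier approximation theorem, not even that
of Weierstrass. We also show that the broken line $\max\{1-2t,(1-t)/2\}$
generates a dense class by itself.
\end{abstract}

\section{Introduction}

Sums and compositions of univariate functions have remarkable expressive
power. In work arising from Hilbert's 13th problem, Arnold~\cite{Arnold}
and Kolmogorov~\cite{Kolmogorov} showed that every continuous function on
a cube can be written exactly in this way. The theory of neural networks
asks only for approximation, but prescribes the functions that may be
used. Leshno, Lin, Pinkus, and Schocken~\cite{LLPS} proved that, for
continuous $\sigma$, the span of the functions
$\sigma(\mathbf a\cdot\mathbf x+b)$ is dense on all compact sets exactly
when $\sigma$ is not a polynomial. Deep networks can also use nonlinear
polynomials; see \cite{KL,IsmailovKAN}.

Ismailov~\cite{Ismailov} recently showed that two functions are enough:
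an arbitrary continuous non-affine $g_1$, and $g_2(t)=1-t/2$. His proof
first generates the affine maps with dyadic coefficients and then splits
into two cases. For nonpolynomial $g_1$ it invokes \cite{LLPS}. For
polynomial $g_1$ it obtains $t^2$ by finite differences and invokes the
Stone--Weierstrass theorem.

The shortest earlier route known to us comes from the theory of operating
functions. Once the affine maps are available, Ismailov's theorem is a
case of a theorem of de Leeuw and Katznelson~\cite{dLK}: if $X$ is a
compact Hausdorff space, a closed subspace of the real space $C(X)$ that
contains the constants, separates points, and is preserved by a
continuous non-affine function is all of $C(X)$. (See \cite{BX} for
related results.) The usual proof smooths the function by convolution,
shows that the smoothed function still preserves the subspace, and
extracts $t^2$ at a point where the second derivative is nonzero. It then
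recovers products by polarization and applies the Stone--Weierstrass
theorem.

Both routes work to reach the polynomials and then hand the problem to
another approximation theorem, which needs its own proof. This suggests a
question.

\begin{center}
\emph{Can density be obtained directly from the fact that $g_1$ is not affine?}
\end{center}

We show that it can. Since $g_1-g_1(0)$ is not additive, it gives an
operation that acts as multiplication on the values $0$ and $1$. This is
enough to interpolate at four points. Such an interpolant, added in a
small amount to the identity, improves any imperfect approximation of a
jump. Hence jumps can be approximated arbitrarily well, and sums of jumps
approximate every continuous function. Apart from elementary facts about
continuous functions on compact sets, we need only Cauchy's observation
that a continuous additive function is linear.

Several ingredients are borrowed. The affine maps are generated as in
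\cite{Ismailov}, by shorter identities. Mixed differences are a familiar
tool for operating functions, and Levy~\cite{Levy} studies function
spaces stable under a non-additive operation in an algebraic setting.
Reaching density through approximate jumps is the plan of Kuhn's proof of
the Weierstrass theorem~\cite{Kuhn}; see also Brosowski and
Deutsch~\cite{BD} and Monico~\cite{Monico}. Those authors obtain their
jumps from explicit polynomials or from a given sigmoid. Compositions of
maps close to the identity, and their relation to interpolation, are
studied for residual networks in \cite{CLLS}. The passage to several
variables uses the classical minimum of cones, as in
McShane~\cite{McShane}. Our contribution is the extremal argument in
Step~3 below, which produces jumps from four-point interpolation and makes
both the smoothing and the appeal to Weierstrass unnecessary.

Section~\ref{sec:main} contains the complete proof.
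Section~\ref{sec:remarks} comments on it and determines which affine maps
can replace $g_2$. Section~\ref{sec:one} gives a simple single generator.

\section{Density of the classes generated by two functions}\label{sec:main}

We prove Theorems 2.1 and 2.2 of \cite{Ismailov}, starting with one
variable. All functions are real-valued.

\subsection*{Functions of one variable}

\begin{theorem}\label{thm:uni}
Suppose that $g_1:\mathbb R\to\mathbb R$ is continuous and not affine,
and put $g_2(t)=1-t/2$. The smallest class $\mathcal S$ that contains
$g_1,g_2$ and is closed under addition and composition is dense in $C(K)$
for each compact $K\subset\mathbb R$.
\end{theorem}

\begin{proof}
Let $V$ be the closure of $\mathcal S$ under uniform convergence on
compact sets. Addition and composition of continuous functions are
continuous for this convergence, so $V$ is closed under both. It suffices
to approximate by elements of $V$.

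\medskip\noindent
\emph{Step 1: affine functions.}
The identities
\[
t/2=g_2(2g_2(t)),\qquad t=t/2+t/2,\qquad 1=g_2(t)+t/2,\qquad -t=g_2(2t+2)
\]
show in turn that $t/2,\ t,\ 1,\ -t\in V$. Hence $\lambda t\in V$ for
dyadic $\lambda$, and by closure for all real $\lambda$. Composing with
these maps, we see that $V$ is a vector space. It contains all affine
functions.

\medskip\noindent
\emph{Step 2: interpolation.}
The function $p=g_1-g_1(0)$ is continuous and not linear, so it is not
additive. Choose $a,b$ with $c=p(a+b)-p(a)-p(b)\ne0$. For $u,v\in V$ put
\[
u*v=\frac{p(au+bv)-p(au)-p(bv)}{c}\in V.
\]
This function is $0$ wherever $u$ or $v$ is $0$, and is $1$ wherever both
are $1$. So Lagrange's construction works with $*$ in place of the
product: for $0<r<1$, the function
\[
\ell(t)=\left(\frac{t-1}{r-1}*\frac{t+1}{r+1}\right)*\frac{t+r}{2r}
\]
equals $1$ at $r$ and vanishes at $1,-1,-r$. Consequently
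$w(t)=\ell(t)-\ell(-t)-t$ is an odd function in $V$ with
\begin{equation}\label{eq:w}
w(r)>0>w(1).
\end{equation}

\medskip\noindent
\emph{Step 3: jumps.}
Fix $0<\delta<1$. Let $\mathcal H$ be the set of odd functions in $V$
that map $[-1,1]$ into itself, and put
\[
r=\sup_{h\in\mathcal H}\ \min_{[\delta,1]}h .
\]
We claim that $r=1$. The identity belongs to $\mathcal H$, so
$r\ge\delta>0$. Suppose that $r<1$, and take $w$ as in \eqref{eq:w}.
Choose $\eta>0$ with $w>0$ on $[r,r+\eta]$ and $w<0$ on $[1-\eta,1]$.
Then choose $\lambda>0$ with $\lambda|w|<\eta$ on $[-1,1]$. The map
\[
\varphi(t)=t+\lambda w(t)
\]
moves each point of $[-1,1]$ by less than $\eta$. It moves the points of
$[r,r+\eta]$ to the right and those of $[1-\eta,1]$ to the left.
Therefore
\[
\varphi<1\ \text{ on }[-1,1],\qquad \varphi>r\ \text{ on }[r,1].
\]
Since $\varphi$ is odd, the first inequality gives
$\varphi\in\mathcal H$. By continuity, the second holds on $[r',1]$ for
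some $r'<r$. By the definition of $r$, some $h\in\mathcal H$ maps
$[\delta,1]$ into $[r',1]$. Then $\varphi\circ h\in\mathcal H$ and
$\min_{[\delta,1]}\varphi\circ h>r$, a contradiction.

Thus some $h\in\mathcal H$ exceeds $1-\delta$ on $[\delta,1]$, and
$H=(1+h)/2\in V$ satisfies
\begin{equation}\label{eq:H}
0\le H\le1\text{ on }[-1,1],\qquad
H\le\delta\text{ on }[-1,-\delta],\qquad
H\ge1-\delta\text{ on }[\delta,1].
\end{equation}

\medskip\noindent
\emph{Step 4: sums of jumps.}
Let $f\in C(K)$. By Step~1 we may assume that $K\subset[0,1]$. Extend $f$
continuously to $[0,1]$, linearly across the gaps of $K$ and by constants
at the ends. For an integer $N\ge1$, put $t_k=k/N$ and $\delta=1/(2N)$,
and let $\omega=\max\{|f(s)-f(t)|:|s-t|\le1/N\}$. With $H$ as in
\eqref{eq:H}, define
\[
F(t)=f(0)+\sum_{k=1}^N\bigl(f(t_k)-f(t_{k-1})\bigr)\,H(t-t_k+\delta)\in V.
\]
For $t\in[t_{j-1},t_j]$, the factor $H(t-t_k+\delta)$ is within $\delta$
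of $1$ if $k<j$, is within $\delta$ of $0$ if $k>j$, and lies in $[0,1]$
if $k=j$. Hence $|F(t)-f(t_{j-1})|\le N\delta\omega+\omega\le2\omega$.
So $|F-f|\le3\omega$ on $[0,1]$, and $\omega\to0$ as $N\to\infty$.
\end{proof}

\subsection*{Functions of several variables}

The multivariate theorem follows from the univariate one.

\begin{theorem}\label{thm:multi}
With $g_1,g_2$ as in Theorem~\ref{thm:uni}, let $\mathcal S_n$ be the
smallest class of functions on $\mathbb R^n$ that contains the
coordinates $x_1,\dots,x_n$ and, together with $u$ and $v$, contains
$u+v$, $g_1\circ u$, and $g_2\circ u$. Then $\mathcal S_n$ is dense in
$C(K)$ for each compact $K\subset\mathbb R^n$.
\end{theorem}

\begin{proof}
Let $A$ be the closure of $\mathcal S_n$ in $C(K)$. The functions $h$
with $h\circ\mathcal S_n\subset\mathcal S_n$ include $g_1,g_2$ and are
closed under addition and composition, so they include all of
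$\mathcal S$. Theorem~\ref{thm:uni}, applied on $u(K)$, now gives
$h\circ u\in A$ for every $h\in C(\mathbb R)$ and $u\in\mathcal S_n$. By
uniform continuity of $h$ on bounded intervals, the same holds for
$u\in A$. Thus $A$ is a vector space that contains the constants and the
coordinates and is closed under $u\mapsto|u|$. It is therefore closed
under $\min(u,v)=(u+v-|u-v|)/2$.

Let $f\in C(K)$ and $\varepsilon>0$, and write
$\|\mathbf x\|=\sum_i|x_i|$. Since $f$ is bounded and uniformly
continuous, there is $L>0$ such that
\[
|f(\mathbf x)-f(\mathbf z)|\le\varepsilon+L\|\mathbf x-\mathbf z\|,
\qquad \mathbf x,\mathbf z\in K.
\]
Choose $\mathbf z_1,\dots,\mathbf z_m\in K$ so that every point of $K$
is within $\varepsilon/L$ of one of them. The function
\[
F(\mathbf x)=\min_{1\le j\le m}\bigl(f(\mathbf z_j)+L\|\mathbf x-\mathbf z_j\|\bigr)
\]
belongs to $A$. Every term of the minimum is at least
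$f(\mathbf x)-\varepsilon$, and the term with $\mathbf z_j$ nearest to
$\mathbf x$ is at most $f(\mathbf x)+3\varepsilon$. Hence
$|F-f|\le3\varepsilon$ on $K$.
\end{proof}

\section{Remarks on the proof and on the affine generator}\label{sec:remarks}

Nothing in this section is needed for the theorems above.

\begin{remark}
The non-affinity of $g_1$ enters only through the single inequality
$c\ne0$ in Step~2. For $g_1(t)=t^2$, the operation $*$ is ordinary
multiplication and all generated functions are polynomials. The proof of
Theorem~\ref{thm:uni} then becomes a proof of the Weierstrass theorem.
Like the proof in \cite{Ismailov}, it gives no bound on the length of the
expression needed for a given accuracy.
\end{remark}

\begin{remark}
Ismailov \cite[Remark~3.3]{Ismailov} asks which maps $g_2(t)=at+b$ can
replace $1-t/2$. \emph{Theorems~\ref{thm:uni} and~\ref{thm:multi} hold
for every continuous non-affine $g_1$ if and only if $a<0$,
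$a\notin\mathbb Z$, and $b\ne0$.}

For necessity, first take $g_1(t)=t^3$. If $a\ge0$, all generated
functions are nondecreasing in each variable. If $b=0$, they all vanish
at the origin. If $a\in\mathbb Z$ and $b\ne0$, take $g_1(t)=t^2/b$
instead; then all values at the origin lie in $b\mathbb Z$.

For sufficiency, only Step~1 must be redone. Let $P$ be the plane of
affine functions, let $G=V\cap P$, and let $C$ be the convex cone
generated by $G$. For $h\in G$ we have
$ah=\lim_{N\to\infty}g_2(Nh)/N\in\overline C$. Since $a<0$, the cone
$\overline C$ is a linear subspace. It contains the independent functions
$g_2$ and $g_2\circ g_2=ag_2+b$. So $C$ is dense in $P$, and $C=P$ by
convexity.

Given $h\in G$, write $-h=\sum\lambda_ih_i$ with $h_i\in G$ and
$\lambda_i\ge0$. By the pigeonhole principle, there are integers $N\ge2$
and $m_i\ge0$ with all $|N\lambda_i-m_i|$ as small as we like. Then
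$(N-1)h+\sum m_ih_i\in G$ is as close as we like to $-h$. Since $G$ is
closed, it is an additive group. Hence $b=g_2(0)\in G$ and $aG\subset G$.
The set $\{\lambda:\lambda G\subset G\}$ is thus a closed subring of
$\mathbb R$ containing $1$ and $a$. It contains the powers of the
fractional part of $a$, which are nonzero and tend to $0$, so it is
$\mathbb R$. Therefore $G=C=P$, as required.
\end{remark}

\section{How simple can a single generator be?}\label{sec:one}

In \cite[Section~4]{Ismailov}, the two generators are reduced to one by
constructing a non-affine $g$ with $g\circ g\circ g=g_2$. If addition is
used as well as composition, a broken line with one corner serves the
same purpose.

\begin{theorem}\label{thm:one}
The function $g(t)=\max\{1-2t,\,(1-t)/2\}$ satisfies $g(g(t))=t$ and
\begin{equation}\label{eq:one}
t+g(t)+g\bigl(t+g(t)\bigr)+g\bigl(2t+g(t)\bigr)=1-\frac t2,
\qquad t\in\mathbb R.
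\end{equation}
\end{theorem}

\begin{proof}
We have $g(t)=1-2t$ for $t\le1/3$ and $g(t)=(1-t)/2$ for $t\ge1/3$.
These two branches exchange the two half-lines and are inverse to each
other, so $g(g(t))=t$. Next, $t+g(t)\ge2/3$ and $2t+g(t)\ge1$ for all
$t$. Both arguments thus lie in the second branch, and
\[
g\bigl(t+g(t)\bigr)+g\bigl(2t+g(t)\bigr)=1-\frac{3t}2-g(t).
\]
This is \eqref{eq:one}.
\end{proof}

So $g$ generates first $t$ and then $g_2$. Taking $g_1=g$ in
Theorems~\ref{thm:uni} and~\ref{thm:multi}, we recover Corollaries 4.1
and 4.2 of \cite{Ismailov}.

\begin{corollary}
Under addition and composition, $g(t)=\max\{1-2t,\,(1-t)/2\}$ generates
a dense class in $C(K)$ for each compact $K\subset\mathbb R$. Together
with the coordinate functions, it does so for each compact
$K\subset\mathbb R^n$.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{Arnold}
V.~I. Arnold, On functions of three variables,
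\emph{Dokl. Akad. Nauk SSSR} 114 (1957), 679--681.

\bibitem{BX}
E.~Bilokopytov and F.~Xanthos, A universal approximation theorem and its
applications to vector lattice theory, arXiv:2507.20219.

\bibitem{BD}
B.~Brosowski and F.~Deutsch, An elementary proof of the
Stone--Weierstrass theorem, \emph{Proc. Amer. Math. Soc.} 81 (1981),
89--92.

\bibitem{CLLS}
J.~Cheng, Q.~Li, T.~Lin, and Z.~Shen, Interpolation, approximation and
controllability of deep neural networks, arXiv:2309.06015.

\bibitem{dLK}
K.~de Leeuw and Y.~Katznelson, Functions that operate on
non-self-adjoint algebras, \emph{J. Analyse Math.} 11 (1963), 207--219.

\bibitem{IsmailovKAN}
V.~E. Ismailov, Necessary and sufficient conditions for universality of
Kolmogorov--Arnold networks, arXiv:2604.23765.

\bibitem{Ismailov}
V.~E. Ismailov, Two fixed functions can approximate any continuous
function using only addition and composition, arXiv:2605.26550.

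\bibitem{KL}
P.~Kidger and T.~Lyons, Universal approximation with deep narrow
networks, arXiv:1905.08539.

\bibitem{Kolmogorov}
A.~N. Kolmogorov, On the representation of continuous functions of many
variables by superposition of continuous functions of one variable and
addition, \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.

\bibitem{Kuhn}
H.~Kuhn, Ein elementarer Beweis des Weierstrassschen
Approximationssatzes, \emph{Arch. Math. (Basel)} 15 (1964), 316--317.

\bibitem{LLPS}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken, Multilayer feedforward
networks with a nonpolynomial activation function can approximate any
function, \emph{Neural Networks} 6 (1993), 861--867.

\bibitem{Levy}
E.~Levy, Topological interpretation of function spaces stable under a
general operation, arXiv:math/0602360.

\bibitem{McShane}
E.~J. McShane, Extension of range of functions,
\emph{Bull. Amer. Math. Soc.} 40 (1934), 837--842.

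\bibitem{Monico}
C.~Monico, An elementary proof of a universal approximation theorem,
arXiv:2406.10002.

\end{thebibliography}

\end{document}
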